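\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}

\parskip \medskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\FF{\mathscr{F}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title{\bf Bessel limits of the integral equation\\ for Skorokhod reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Skorokhod reflection of a continuous function of bounded variation is
the maximal solution of a certain integral equation. We find what this
equation describes when the input may have atoms and the service rate is
constant. Let the input be stationary and ergodic, with finite second
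moments, a mixing property of Blackwell type, and asymptotic variance
$\sigma^2>0$. Then the maximal solution converges in heavy traffic to a Bessel
process with drift, of dimension $1+\kappa/\sigma^2$, where $\kappa$ is the
mean sum of the squared atoms per unit time. Within this class, the limit is
reflected Brownian motion if and only if there are no atoms, and the
stationary solution given by Loynes' scheme has a gamma limit.
We also identify the finite-dimensional limits for compound Poisson inputs
when the service rate tends to infinity and the net input converges to a
L\'evy process with nonpositive mean.
\end{abstract}

\section{Introduction}
The Skorokhod reflection \cite{SK61} of a path is obtained by adding to it the
smallest nonnegative nondecreasing function that keeps it nonnegative.
When the path is the difference of an input measure $A$ and a service measure
$C$, its reflection is the content of a queue. If neither measure has atoms,
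this content satisfies
\begin{equation}
\label{ir}
Q(t)=\int_{[0,t]} \1(Q(s)>C(s,t])\,dA(s), \quad t\ge 0.
\end{equation}
This integral representation comes from \cite{KZD,KL}, where it leads to
Little's law for fluid queues. Konstantopoulos asked in what sense it
determines the reflection. Anantharam and Konstantopoulos \cite{AK} answered
that, for measures without atoms, the reflection is the maximal solution of
\eqref{ir}.

Their answer does not cover queues with discrete arrivals, and these are the
usual route to reflected Brownian motion. The reflection map is continuous, so
it does not feel atoms that vanish under rescaling, and one might expect the
same of \eqref{ir}. We show that this is false. For constant service rate and a
broad class of stationary inputs (Definition \ref{adm}), the heavy traffic
limit of the maximal solution is a Bessel process with drift, of dimension
\[
1+\frac{\text{mean sum of the squared atoms per unit time}}
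{\text{asymptotic variance of the input}} .
\]
Thus a critical compound Poisson input of finite variance produces the modulus
of a \emph{planar} Brownian motion, however small its atoms are.

The reason is as follows. In \eqref{ir}, mass arriving at time $s$ stays until
$Q(s)$ further units of service have been offered. Nothing forces mass to leave
in order of arrival, or at the rate of service. We prove by a deterministic
argument that it nearly does so whenever the input is locally close to $C$.
This turns \eqref{ir} into
\[
Q(t)^2\approx 2\int_{[0,t]}Q\,d(A-C),
\]
with the integrand evaluated after each jump. The Skorokhod reflection obeys
the same relation with the integrand evaluated halfway through each jump.
The difference survives in the limit, as in the theorem of Wong and Zakai
\cite{WZ}.

The closest earlier works are \cite{AK} and \cite{KL}. The latter gives a
representation of the reflection itself which allows jumps; here we keep
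equation \eqref{ir} and study its solution. A sojourn time which is fixed on
entry as an affine function of the current load also defines the link delay
model of road traffic \cite{FBSTW}. Bessel limits are known for polling systems
\cite{CPR}, where the singular drift is caused by switchover times.
Our deterministic estimate has a combinatorial ancestor. With unit atoms at the
integers and unit service rate, the numbers $q_k=Q(k)-1$ obey
$q_k=\#\{j<k: q_j\ge k-j\}$. This is the recursion for the new pile in
Bulgarian solitaire, a game whose configurations approach a triangle
\cite{IG}. Popov \cite[Theorem 1.1]{POP} proved a macroscopic form of that
fact, and Proposition \ref{triangle} below is an analogue, with an explicit
error, for arbitrary nearly uniform inputs. Using such a relaxation to obtain
a diffusion limit is the method of state space collapse \cite{BR}.

The results are stated in Section \ref{theprob}. Section \ref{auxsec}
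constructs the maximal solution and proves the deterministic estimate.
Sections \ref{proof1}, \ref{proof2} and \ref{proof3} contain the proofs of
the three theorems.

\section{The problem}
\label{theprob}
Let $A$ and $C$ be locally finite nonnegative Borel measures on $[0,\infty)$,
where $C$ has no atoms and $A$ is arbitrary. Put $X=A-C$. The Skorokhod
reflection of $t\mapsto X[0,t]$ is
\[
Q^*(t):=\sup_{0\le s\le t}X[s,t].
\]
Solutions of \eqref{ir} are understood to be nonnegative Borel functions.
We first locate the scale on which atoms can matter.

\begin{proposition}
\label{maximal}
Equation \eqref{ir} has a solution $Q$ which dominates every other one, and
$Q\ge Q^*$. If no atom of $A$ exceeds $b$, then
\[
Q(t)\le Q^*(t)+\sqrt{b^2+3b\,C(0,t]},\quad t\ge0 .
\]
\end{proposition}

The case $b=0$ is the theorem of \cite{AK}. From now on, apart from the proof
of this proposition, $C=c\Leb$ is a multiple of Lebesgue measure.
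For bounded atoms the proposition gives $Q(t)-Q^*(t)=O(\sqrt t)$.
The problem is to find what happens at order $\sqrt t$, which is the order of
$Q^*$ itself in a critical queue.

Let $(\theta_t)$ be a measure preserving flow on a probability space, with
$\theta_1$ ergodic, and let $\FF_t=\theta_t^{-1}\FF_0$, $t\in\R$, be a complete
filtration.

\begin{definition}[Admissible inputs]
\label{adm}
An adapted random measure $A$ on $\R$, stationary under the flow and of
intensity $1$, is \emph{admissible} if $\E A(0,1]^2<\infty$ and
\[
\chi(u):=\E[A(0,u)\mid\FF_0]-u,\quad u>0,
\]
converges almost surely as $u\to\infty$ and satisfies
$\E\sup_{u>0}\chi(u)^2<\infty$.
\end{definition}

Here $A(0,u)$ is the mass of the open interval, and the conditional
expectations are taken under a regular conditional law of $A$.
The convergence of $\chi(u)$ is a strengthened form of the conclusion of
Blackwell's renewal theorem. For admissible $A$ set
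\[
\sigma^2:=\lim_{t\to\infty}\frac{\var A(0,t]}{t},\qquad
\kappa:=\E\sum_{0<s\le1}A\{s\}^2 .
\]
The limit exists by \eqref{gordin} below. The following inputs, normalized
to intensity $1$, are admissible.
\begin{itemize}
\item[(a)] The increments of a subordinator of finite variance.
Here $\chi=0$ and $\kappa=\sigma^2$.
\item[(b)] Fluid and compound Poisson inputs of finite variance, modulated by a
stationary irreducible finite Markov chain. Here $\chi'(u)$ decays
exponentially, uniformly in the initial state.
\item[(c)] Independent copies of a mass $S$, placed at the epochs of an
independent stationary renewal process with nonarithmetic spacing $T$, where
$\E S^2<\infty$ and $\E T^3<\infty$. Include the first positive epoch in
$\FF_0$. It is square integrable, and the renewal function minus $u/\E T$ is
bounded and convergent \cite[Chapter XI]{FEL}. Here
$\kappa=\E S^2/\E T$ and $\sigma^2=(\var S+\var T)/\E T$.
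\end{itemize}

All our limit processes solve one equation. Let $Z$ be a L\'evy process without
negative jumps, with $\E Z(1)\le0$ and quadratic variation $[Z]$.
For $\delta>0$ consider
\begin{equation}
\label{limit}
R(t)^2=2\int_0^tR(s-)\,dZ(s)+\delta\,[Z](t),\qquad R\ge0 .
\end{equation}
This has at most one adapted c\`adl\`ag solution (Lemma \ref{unique}), and
existence in the cases below is part of what we prove.
If $\delta=1$, It\^o's formula shows that $R$ is the Skorokhod reflection of
$Z$. If $Z=\sigma B$, with $B$ a standard Brownian motion, then $R/\sigma$ is a
Bessel process of dimension $\delta$ \cite[Chapter XI]{RY}.
If $Z(t)=\sigma B(t)-\beta t$ and $\delta>1$, Girsanov's theorem then gives
\[
R(t)=Z(t)+\frac{(\delta-1)\sigma^2}{2}\int_0^t\frac{ds}{R(s)} .
\]

\begin{theorem}
\label{mainthm}
Let $A$ be admissible with $\sigma^2>0$, and let $\beta\ge0$. Let $Q_n$ be the
maximal solution of \eqref{ir} for the service rate $c_n=1+\beta/n$. Then, as
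$n\to\infty$,
\[
\Big(\frac{A[0,n^2t]-c_nn^2t}{n},\ \frac{Q_n(n^2t)}{n}\Big)_{t\ge0}
\ \Rightarrow\ (Z,R)
\]
in the Skorokhod topology, where $Z(t)=\sigma B(t)-\beta t$ and $R$ solves
\eqref{limit} with
\[
\delta=1+\kappa/\sigma^2 .
\]
In particular, $R$ is the Skorokhod reflection of $Z$ if and only if $A$ almost
surely has no atoms.
\end{theorem}

Example (a) always gives $\delta=2$. Example (c) with unit masses gives
$\delta=1+1/\var T$, so every dimension greater than $1$ occurs.
The convergence of $\chi(u)$ cannot be dropped from the hypotheses; a lattice
counterexample is given at the end of Section \ref{proof1}.

We turn to the stationary equation, which was the motivation for \cite{AK}.
Let $Q^{(T)}$ be the maximal solution of \eqref{ir} with the time origin moved
to $-T$. It increases with $T$, as in Loynes' construction \cite{LOY}. Call its
limit $\widehat Q_c$.

\begin{theorem}
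\label{statthm}
Let $A$ be admissible with $\sigma^2>0$. For each $c>1$, the process
$\widehat Q_c$ is stationary, has finite mean, and solves
\begin{equation}
\label{irst}
Q(t)=\int_{(-\infty,t]}\1(Q(s)>c(t-s))\,dA(s),\quad t\in\R .
\end{equation}
As $c\downarrow1$, the law of $(c-1)\widehat Q_c(0)$ converges to the gamma law
with density proportional to $x^{\kappa/\sigma^2}e^{-2x/\sigma^2}$, and its
mean converges to $(\sigma^2+\kappa)/2$.
\end{theorem}

For $\kappa=0$ this is the exponential law familiar from Kingman \cite{KIN}.
We do not assert that \eqref{irst} has no other stationary solutions.

The last theorem allows infinite variance, and other conventions at the atoms.
Suppose that $A$ is purely atomic, with finitely many atoms in bounded
intervals, and fix $p>0$. Under the \emph{$p$-rule}, an atom of mass $S$ which
finds mass $q$ present stays for a time $(q+pS)/c$. For $p=1$, induction over
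the atoms shows that the mass present is the maximal solution of \eqref{ir}.

\begin{theorem}
\label{levythm}
Let $A_n$ be compound Poisson random measures and let $c_n\to\infty$.
Suppose that $Z_n(t):=A_n[0,t]-c_nt$ converges in law to a L\'evy process $Z$
with $\E Z(1)\le0$. Let $Q_n(t)$ be the mass present at time $t$ under the
$p$-rule with input $A_n$ and rate $c_n$, starting empty. Then the
finite-dimensional distributions of $(Z_n,Q_n)$ converge to those of $(Z,R)$,
where $R$ solves \eqref{limit} with $\delta=2p$.
\end{theorem}

So the midpoint rule $p=1/2$ recovers Skorokhod reflection for all these
L\'evy processes, stable ones of index in $(1,2)$ included. Under \eqref{ir}
itself, a jump of $Z$ of size $x$ takes $R$ to $\sqrt{(R+x)^2+x^2}$, whereas
$Q_n$ jumps by the mass of the atom. Hence the conclusion cannot in general be
improved to convergence of the pair in the Skorokhod topology.

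\section{The maximal solution and auxiliary results}
\label{auxsec}

\begin{proof}[Proof of Proposition \ref{maximal}]
As in \cite{AK}, write \eqref{ir} as $Q=\Theta(Q)$ and note that $\Theta$ is an
increasing map. We use the Knaster--Tarski argument. Call $q$ a subsolution if
$q\le\Theta(q)$; then $\Theta(q)$ is one too. We have
$\Theta(q)(t)=A[0,t]-D_q(t)$, where
\[
D_q(t):=A\{s\le t:\ q(s)\le C(s,t]\}
\]
is nondecreasing and right-continuous. So the pointwise supremum $Q$ of all
subsolutions equals $A[0,\cdot]-\inf_qD_q$, which is Borel.
From $q\le\Theta(q)\le\Theta(Q)$ we get $Q\le\Theta(Q)$. Hence $\Theta(Q)$ is a
subsolution, and $\Theta(Q)\le Q$. Thus $Q$ is the maximal solution.

Fix $s\le t$. If $r\in[s,t]$ and $A[s,r]>C(s,t]$, then
$Q^*(r)\ge X[s,r]>C(r,t]$. The other points of $[s,t]$ have $A$-measure at most
$C(s,t]$. Therefore $\Theta(Q^*)(t)\ge X[s,t]$. So $Q^*$ is a subsolution and
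$Q^*\le Q$.

For the upper bound we may take $b>0$. Put $f(t)=\sqrt{b^2+3bC(0,t]}$ and
$\overline Q=Q^*+f$. Given $t$, let $s_0$ be the infimum of those $s\in[0,t]$
for which $\overline Q(s)>C(s,t]$. By right-continuity,
$\overline Q(s_0)\ge C(s_0,t]$. Since $Q^*(t)\ge Q^*(s_0)+X(s_0,t]$,
\[
\Theta(\overline Q)(t)\le A[s_0,t]\le b+Q^*(t)+C(s_0,t]-Q^*(s_0)
\le Q^*(t)+b+x,
\]
where $x=f(s_0)\wedge C(s_0,t]$. Also
\[
f(t)^2=f(s_0)^2+3bC(s_0,t]\ge(b\vee x)^2+3bx\ge(b+x)^2 .
\]
So $\Theta(\overline Q)\le\overline Q$. Now suppose that $Q\le\overline Q$ on
$\{s:C(0,s]<kb\}$, which is vacuous for $k=0$, and let $C(0,t]<(k+1)b$.
Each $s\le t$ satisfies either $Q(s)\le\overline Q(s)$ or
$C(s,t]<b\le\overline Q(s)$. Hence
$Q(t)=\Theta(Q)(t)\le\Theta(\overline Q)(t)\le\overline Q(t)$, and induction
on $k$ finishes the proof.
\end{proof}

The proof shows that solutions are c\`adl\`ag. A solution on a smaller time
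interval, extended by zero, is a subsolution on a larger one. Hence $Q^{(T)}$
increases with $T$, and $Q(t)$ depends only on the restriction of $A$ to
$[0,t]$. The pairs $(A,q)$ for which $q$ is a c\`adl\`ag solution on $[0,t]$
form a Borel set, so $\{A:Q(t)>x\}$ is analytic and thus universally
measurable. For adapted $A$ and a complete filtration, $Q$ is therefore
adapted.

We now come to the deterministic estimate. To cover the $p$-rule, we let the
mass arriving at time $s$ stay for a time $w(s)/c$, where $w\ge0$ is Borel.
Define
\[
H(t,x):=A\{s\le t:\ w(s)-c(t-s)>x\},\qquad Q(t):=H(t,0).
\]
Equation \eqref{ir} says that $w=Q$. By Fubini's theorem,
\begin{equation}
\label{area}
V(t):=\int_0^\infty H(t,x)\,dx=\int_{[0,t]}w\,dA-c\int_0^tQ(s)\,ds .
\end{equation}
We shall show that $H(t,\cdot)$ is nearly a triangle. The main step is the next
lemma. Its proof follows two chains of points backwards in time until they
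cross, in the manner of the backward characteristics used for conservation laws
\cite{DAF}. Intervals may be open, closed or half-open.

\begin{lemma}
\label{osc}
Let $A$ be a locally finite measure on $(-\infty,0]$, let
$w:(-\infty,0]\to[0,1]$ be Borel, and put $Q(t)=A\{s\le t: s+w(s)>t\}$.
Let $\epsilon,L>0$. Suppose that $|w-Q|\le\epsilon$ on $[-L,0]$, and that
$|A(I)-\Leb(I)|\le\epsilon$ for all intervals $I\subset[-L,0]$ of length at
most $2$. Then
\[
|w(s)-w(s')|\le 800\sqrt\epsilon\ \vee\ 3031/L,\qquad s,s'\in[-1,0].
\]
\end{lemma}

\begin{proof}
Say that $s\le t$ is \emph{present} at $t$ if $s+w(s)>t$.
We may assume $800\sqrt\epsilon\le1$. We use three facts, valid for
$t\in[-L+2,0]$. First, $Q(t)\le Q(s)+A(s,t]$ gives
\begin{equation}
\label{lip}
w(t)\le w(s)+(t-s)+3\epsilon,\qquad t-2\le s\le t .
\end{equation}
Second, if $w(t)>3\epsilon$, the interval $(t-w(t)+3\epsilon,t]$ has mass less
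than $Q(t)$. So some earlier point $t'$ is present at $t$:
\begin{equation}
\label{long}
w(t)-3\epsilon\le t-t'<w(t').
\end{equation}
Third, the interval $[t-w(t)-4\epsilon,t-\epsilon]$ has mass greater than
$Q(t)$. So it contains a point $t'$ which is not present at $t$:
\begin{equation}
\label{short}
\epsilon\vee w(t')\le t-t'\le w(t)+4\epsilon .
\end{equation}
Call the move from $t$ to $t'$ a \emph{long step} in the case \eqref{long} and
a \emph{short step} in the case \eqref{short}. No step is longer than $2$.

Let $\omega(r)$ be the supremum of $|w(s)-w(s')|$ over $s,s'\in[-r,0]$ with
$|s-s'|\le4$. We claim that
\begin{equation}
\label{grow}
\Delta:=\omega(r)\ge800\sqrt\epsilon\ \text{ and }\ r+30/\Delta\le L
\quad\Longrightarrow\quad \omega(r+30/\Delta)>1.01\,\Delta .
\end{equation}
Put $\gamma=\Delta/100$ and suppose, to the contrary, that
$\omega(r+30/\Delta)\le\Delta+\gamma$. Note that $\Delta\le1$.
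Choose $u_0,v\in[-r,0]$ with $|u_0-v|\le4$ and $w(u_0)-w(v)\ge\Delta-\gamma$.

Take short steps from $v$, possibly none, until a point $v_0\le u_0-2$ is first
reached. Then $2\le u_0-v_0\le4$, and the lengths $\ell_1,\ell_2,\dots$ of
these steps add up to at most $8$. With $\ell_0=w(v)$, \eqref{short} gives
$\ell_{i+1}\le\ell_i+4\epsilon$, and so
$\ell_{i+1}^2\le\ell_i^2+8\epsilon\ell_{i+1}$. Summing,
$w(v_0)^2\le w(v)^2+64\epsilon$. Hence $w(v_0)\le w(v)+\gamma$.

Let $N=\lceil5/\Delta\rceil\le6/\Delta$, so that $4N\epsilon\le\gamma$.
Take $N$ long steps from $u_0$ and $N$ short steps from $v_0$, and call the
points reached $u_j$ and $v_j$. Put $l=w(v)+2\gamma$ and $h=w(u_0)-\gamma$, so
that $l+0.96\Delta\le h\le1$. By induction,
\begin{equation}
\label{chains}
w(v_j)\le v_{j-1}-v_j\le l,\qquad h\le u_{j-1}-u_j<w(u_j),\qquad 1\le j\le N .
\end{equation}
The long steps exist because $h>3\epsilon$. All the points and intervals used,
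here and below, lie in $[-r-30/\Delta,0]$.

By \eqref{chains}, the differences $d_j=u_j-v_j$ satisfy
\[
0.96\Delta\le d_{j-1}-d_j\le w(u_j)-w(v_j)\le 1 .
\]
Thus $d_N<0$, while $d_0\ge2>l+3\Delta/2$. Let $j$ be the first index with
$d_j\le l+3\Delta/2$. Then $|d_j|\le2$, so our supposition gives
$d_{j-1}-d_j\le\Delta+\gamma$. Consequently
\[
u_j-v_j=l+y,\qquad \Delta/2-\gamma<y\le3\Delta/2 .
\]

We now bound the mass present at $u_j$. If $s$ is present, then
$s\in[u_j-1,u_j]$, so $|s-v_j|\le4$ and $w(s)\le l+\Delta+\gamma$.
Hence $s>v_j-(\Delta+\gamma-y)$. On the other hand, if
$v_j\le s\le v_j+(y-3\epsilon)/2$, then \eqref{lip} gives
\[
s+w(s)\le v_j+l+2(s-v_j)+3\epsilon\le u_j,
\]
and $s$ is not present. The present points are thus covered by two intervals,
of lengths $(\Delta+\gamma-y)^+$ and $l+(y+3\epsilon)/2$. It follows that
\[
w(u_j)\le l+y/2+(\Delta+\gamma-y)^++5\epsilon
\le l+0.765\Delta+5\epsilon<h .
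\]
This contradicts \eqref{chains}, and \eqref{grow} is proved.

Finally, suppose that $\omega(1)>800\sqrt\epsilon\vee3031/L$. Let $r_0=1$ and
$r_{i+1}=r_i+30/\omega(r_i)$. By \eqref{grow} and induction,
$\omega(r_i)\ge1.01^i\omega(1)$ and $r_{i+1}\le1+3030/\omega(1)\le L$ for all
$i$. This is impossible, since $\omega\le1$.
\end{proof}

\begin{proposition}
\label{triangle}
Fix $t\ge0$ and $0<L\le\infty$, and let $J=[t-L/c,t]\cap[0,\infty)$.
Suppose that $w\le M$ and $Q\le M$ on $[0,t]$, that $|w-Q|\le\epsilon$ on $J$,
and that $|X(I)|\le\epsilon$ for all intervals $I\subset J$ of length at most
$2M/c$. Then, with $K=10^4$ and $\eta=\sqrt{\epsilon M}+M^2/L$,
\[
\sup_{x\ge0}|H(t,x)-(Q(t)-x)^+|\le K\eta,\qquad
|Q(t)^2-2V(t)|\le KM\eta .
\]
\end{proposition}

\begin{proof}
It suffices to treat $\epsilon,M>0$ and $L<\infty$. On $(-\infty,0)$ put
$A=c\Leb$ and $w=0$. This leaves $H$ unchanged, and the hypotheses now hold on
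all of $[t-L/c,t]$. After a shift of time and a change of the units of time and
mass, we may assume $t=0$ and $c=M=1$.

If $\eta\ge1$ there is nothing to prove. Otherwise $L>1$ and $\epsilon\le\eta$,
and Lemma \ref{osc} gives $|w-Q(0)|\le\eta':=3032\eta$ on $[-1,0]$. The set
$\{s\le0:s+w(s)>x\}$ therefore contains $(x-Q(0)+\eta',0]$ and is contained in
$(x-Q(0)-\eta',0]\cap[-1,0]$. Its mass differs from $(Q(0)-x)^+$ by at most
$3033\eta$. Integration over $0\le x\le1$ gives the second bound.
\end{proof}

We close the section with two facts about \eqref{limit}. The first is the
Yamada--Watanabe argument \cite{YW}, as adapted to positive jumps by Fu and Li
\cite{FL}.

\begin{lemma}
\label{unique}
Let $Z$ be a L\'evy process with respect to some filtration, without negative
jumps and with $\E Z(1)\le0$. Then \eqref{limit} has at most one adapted
c\`adl\`ag solution.
\end{lemma}

\begin{proof}
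Write $Z$ as a martingale plus $t\,\E Z(1)$. Let $\sigma_0^2$ be its Gaussian
coefficient and $\nu$ its L\'evy measure, so that
$\int(x^2\wedge x)\,\nu(dx)<\infty$. For two solutions put $D=R^2-R'^2$ and
$G=2(R_--R'_-)$. Then $dD=G\,dZ$, $GD_-\ge0$ and $G^2\le4|D_-|$.
By stopping we may assume that $|G|\le\lambda$, a constant.

Take even convex $C^2$ functions $\phi_k(x)\to|x|$ with $\phi_k(0)=0$,
$|\phi_k'|\le1$ and $|x|\phi_k''(x)\le1/k$. In It\^o's formula for
$\phi_k(D)$, the drift of $Z$ contributes a nonpositive term. Jumps move $D$
away from zero, so $G^2\phi_k''\le4/k$ at $D_-$ and along each jump. Hence
\[
\E\phi_k(D(t))\le\frac{2\sigma_0^2t}{k}
+t\int\Big(\frac{2x^2}{k}\wedge\lambda x\Big)\nu(dx)\longrightarrow0 .
\]
By Fatou's lemma, $D(t)=0$ almost surely.
\end{proof}

A sequence of semimartingales $Z_n$ is \emph{uniformly tight} if, for each $T$,
the variables $\sup_{t\le T}|\int_0^tG\,dZ_n|$, over all $n$ and all
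predictable $G$ with $|G|\le1$, form a tight family.

\begin{lemma}
\label{conv}
Let $Z$ be as in Lemma \ref{unique}. Let $Z_n$ be uniformly tight, and let
$U_n\ge0$ and $F_n$ be adapted c\`adl\`ag processes with
\begin{equation}
\label{approx}
U_n(t)=F_n(t)+2\int_0^t\sqrt{U_n(s-)}\,dZ_n(s).
\end{equation}
Suppose that $(F_n,Z_n)\Rightarrow(\delta[Z],Z)$ and that
$\sup_{t\le T}U_n(t)$ is tight for each $T$. Suppose also that, in every limit
point $(Z,U)$ of $(Z_n,U_n)$, the process $Z$ is L\'evy for the filtration
generated by the pair. Then \eqref{limit} has a solution $R$ adapted to $Z$,
and $(Z_n,\sqrt{U_n})\Rightarrow(Z,R)$.
\end{lemma}

\begin{proof}
We use the following consequence of \cite[Theorem 5.4]{KP}. Suppose that
$U_n=F_n+\int f(U_n(s-))\,dZ_n(s)$ with $f$ continuous, that $(F_n,Z_n)$
converges in law, that $Z_n$ is uniformly tight, and that the $U_n$ are bounded
in probability on compact intervals. Then $(F_n,Z_n,U_n)$ is relatively
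compact, and its limit points satisfy the same equation.
Every limit point thus gives a weak solution of \eqref{limit}.
Weak existence and the pathwise uniqueness of Lemma \ref{unique} imply strong
existence and uniqueness of the joint law of $(Z,R)$ \cite{KU}.
\end{proof}

\section{Proof of Theorem \ref{mainthm}}
\label{proof1}
We drop the index from $Q_n$ and $c_n$. The parameter $n$ need not be an
integer. Fix $T$ and let $N=\lceil n^2T\rceil$. We write $O_\P$ and $o_\P$ for
orders in probability, and we use the fact that the maximum of $N+1$
identically distributed square integrable variables is $o_\P(n)$.

We begin with a martingale approximation of Gordin's type \cite{GOR}.
Set $\chi(u)=0$ for $u\le0$. For integers $k$ put
$\chi_k(u)=\chi(u)\circ\theta_k$ and
\begin{gather*}
a_k=A(k-1,k],\qquad \chi_k=\lim_{u\to\infty}\chi_k(u),\qquad
\bar\chi_k=\sup_u|\chi_k(u)|,\\
e_k(r)=\sup_{u\ge r}|\chi_k(u)-\chi_k|,\qquad
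\Lambda_k(u)=u^++\chi_k(u)=\E[A(k,k+u)\mid\FF_k].
\end{gather*}
By dominated convergence, $\E\chi_k=0$ and $e_k(r)\to0$ in $L^2$ as
$r\to\infty$. Define
\[
m_{k+1}(u):=A\{t\in(k,k+1]:t<k+u\}+\Lambda_{k+1}(u-1)-\Lambda_k(u).
\]
This is left-continuous in $u$, vanishes for $u\le0$, and has zero conditional
mean given $\FF_k$. Moreover, for $r>0$,
\begin{equation}
\label{mbound}
\begin{aligned}
|m_{k+1}(u)|&\le\bar m_{k+1}:=a_{k+1}+1+\bar\chi_k+\bar\chi_{k+1},&&u\in\R,\\
|m_{k+1}(u)-m_{k+1}|&\le e_k(r)+e_{k+1}(r),&&u\ge r+1,
\end{aligned}
\end{equation}
where $m_{k+1}:=a_{k+1}-1+\chi_{k+1}-\chi_k$. So the $m_k$ are stationary,
ergodic, square integrable martingale differences, and
\begin{equation}
\label{gordin}
A(0,k]-k=\sum_{j=1}^km_j+\chi_0-\chi_k .
\end{equation}
Hence $\sigma^2$ exists and equals $\E m_1^2$. Since
$\chi_0=\E[a_1-1+\chi_1\mid\FF_0]$,
\begin{equation}
\label{sigma}
\sigma^2=\E(a_1-1+\chi_1)^2-\E\chi_0^2=\E a_1^2-1+2\E[a_1\chi_1].
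\end{equation}

Let
\[
Z_n(t):=\frac1n\sum_{1\le k\le n^2t}m_k-\frac{\beta}{cn^2}\sum_{1\le k\le n^2t}a_k .
\]
The invariance principle for stationary ergodic martingale differences
\cite[Theorem 18.3]{BIL} and the ergodic theorem give $Z_n\Rightarrow Z$.
By \eqref{gordin},
\begin{equation}
\label{fclt}
\sup_{t\le T}\big|n^{-1}X[0,n^2t]-Z_n(t)\big|=o_\P(1).
\end{equation}
On $[0,T]$, the martingale parts of the $Z_n$ are bounded in $L^2$ and the
monotone parts are bounded in $L^1$. So $Z_n$ is uniformly tight.

Let $\tau(s)=s+Q(s)/c$ be the departure time of mass arriving at $s$.
The quantity $V(k)/c$ adds up the remaining sojourn times of the mass present.
We replace each of these times by the input expected during it:
\[
W_k:=\int_{[0,k]}\Lambda_k(\tau(s)-k)\,dA(s)\ \ge0 .
\]
Almost surely $A\{0\}=0$, so $W_0=0$. Also
\begin{equation}
\label{WV}
|cW_k-V(k)|\le c\,\bar\chi_k\,Q(k).
\end{equation}
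The next lemma is where the atoms enter.

\begin{lemma}
\label{incr}
We have
\begin{equation}
\label{dW}
W_{k+1}-W_k=\mu_{k+1}+g_{k+1}-\frac{c-1}{c}\int_{(k,k+1]}Q\,dA,
\end{equation}
where the variables $\mu_{k+1}:=\int_{[0,k]}m_{k+1}(\tau(s)-k)\,dA(s)$ are
martingale differences. There are stationary ergodic integrable sequences
$\bar g_k$ and $\tilde g_k$, not depending on $c$, such that
$|g_k|\le\bar g_k$, $\E\tilde g_k=(\sigma^2+\kappa)/2$ and, for all $r>0$,
\begin{equation}
\label{gbound}
|g_{k+1}-\tilde g_{k+1}|\le a_{k+1}e_{k+1}(r)+2\bar g_{k+1}\1(E_k(r)).
\end{equation}
Here $E_k(r)$ is the event that $\inf_{(k,k+1]}Q<c(r+1)$.
\end{lemma}

\begin{proof}
We have $|\mu_{k+1}|\le A[0,k]\,\bar m_{k+1}\in L^1$. On $[0,k]$, both $A$ and
$\tau$ are $\FF_k$-measurable. Approximating $\tau$ from below by dyadic values
shows that $\E[\mu_{k+1}\mid\FF_k]=0$.

By the definition of $m_{k+1}(u)$,
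\begin{align*}
W_{k+1}-W_k=\mu_{k+1}&-\int_{[0,k]}A\{t\in(k,k+1]:t<\tau(s)\}\,dA(s)\\
&+\int_{(k,k+1]}\Lambda_{k+1}(\tau(t)-k-1)\,dA(t).
\end{align*}
By Fubini's theorem and \eqref{ir}, the first integral equals
\[
\int_{(k,k+1]}\big(Q(t)-A\{s\in(k,t]:\tau(s)>t\}\big)\,dA(t).
\]
Since $Q(t)=\tau(t)-t+\frac{c-1}cQ(t)$, we obtain \eqref{dW} with
\[
g_{k+1}=\int_{(k,k+1]}\Big(A\{s\in(k,t]:\tau(s)>t\}
-\big(\tau(t)\wedge(k+1)-t\big)+\chi_{k+1}(\tau(t)-k-1)\Big)dA(t).
\]
Let $\tilde g_{k+1}$ be the same expression with $\tau=\infty$:
\[
\tilde g_{k+1}=\int_{(k,k+1]}\big(A(k,t]-(k+1-t)+\chi_{k+1}\big)\,dA(t).
\]
Both are bounded in modulus by
$\bar g_{k+1}:=a_{k+1}(a_{k+1}+1+\bar\chi_{k+1})\in L^1$.
Off $E_k(r)$ we have $\tau\ge k+1+r$ on $(k,k+1]$, which gives \eqref{gbound}.
Finally,
\[
2\int_{(0,1]}A(0,t]\,dA(t)=a_1^2+\sum_{0<t\le1}A\{t\}^2,
\]
so $2\E\tilde g_1=\E a_1^2+\kappa-1+2\E[a_1\chi_1]$.
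By \eqref{sigma} this is $\sigma^2+\kappa$.
\end{proof}

Put
\[
U_n(t):=2n^{-2}W_{\lfloor n^2t\rfloor},\qquad M:=\sup_{[0,N]}Q,\qquad
D_k(r):=A\{s\in[0,k]:k<\tau(s)\le k+r\}.
\]

\begin{lemma}
\label{collapse}
We have $M=O_\P(n)$, and $\max_{k\le N}D_k(r)=o_\P(n)$ for each $r$. Moreover,
\[
\sup_{t\le T}\big|n^{-1}Q(n^2t)-\sqrt{U_n(t)}\big|=o_\P(1).
\]
\end{lemma}

\begin{proof}
By \eqref{dW}, $0\le W_k\le\sum_{j\le k}(\mu_j+\bar g_j)$. The right side is a
submartingale with mean $k\E\bar g_1$, so Doob's inequality gives
$\max_{k\le N}W_k=O_\P(n^2)$.

Let $\epsilon$ be the supremum of $|X(I)|$ over intervals $I\subset[0,N]$ of
length at most $2M$. Proposition \ref{triangle}, with $w=Q$ and $L=\infty$, and
\eqref{WV} give
\begin{equation}
\label{QW}
|Q(k)^2-2cW_k|\le KM^{3/2}\epsilon^{1/2}+2c\bar\chi_kM,\qquad k\le N .
\end{equation}
Whatever the size of $M$, \eqref{fclt} gives $\epsilon=O_\P(n)$.
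Also $M\le\max_{k\le N}Q(k)+\max_{k\le N}a_k$. Hence
\[
(M/n)^2\le O_\P(1)\big(1+M/n+(M/n)^{3/2}\big),
\]
and so $M=O_\P(n)$. The intervals in the definition of $\epsilon$ therefore
have length $o_\P(n^2)$. Since $Z$ is continuous, \eqref{fclt} now gives
$\epsilon=o_\P(n)$, and the right side of \eqref{QW} is $o_\P(n^2)$ uniformly
in $k$. Proposition \ref{triangle} also gives, uniformly in $k$,
\[
D_k(r)=Q(k)-H(k,cr)\le cr+K\sqrt{\epsilon M}=o_\P(n).
\]
The last assertion follows from \eqref{QW}, from $c\to1$, and from
\begin{equation}
\label{block}
Q(k)-D_k(1)\le Q(t)\le Q(k)+a_{k+1},\qquad k\le t\le k+1. \qedhere
\end{equation}
\end{proof}

We are now ready to prove Theorem \ref{mainthm}. We sum \eqref{dW} over
$0\le k<\lfloor n^2t\rfloor$, divide by $n^2$, and treat the three terms in
turn. All error terms are uniform in $t\le T$.

\emph{The martingale term.} Let $\rho_{k+1}=\mu_{k+1}-Q(k)m_{k+1}$. These are
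martingale differences, and \eqref{mbound} gives
\[
|\rho_{k+1}|\le Q(k)\big(e_k(r)+e_{k+1}(r)\big)+2D_k(r+1)\,\bar m_{k+1}.
\]
Since $Q(k)$ and $D_k(r+1)$ are $\FF_k$-measurable, Lemma \ref{collapse} yields
\[
\frac1{n^4}\sum_{k<N}\E[\rho_{k+1}^2\mid\FF_k]\le
\frac{2M^2}{n^2}\cdot\frac1{n^2}\sum_{k<N}
\E[(e_k(r)+e_{k+1}(r))^2\mid\FF_k]+o_\P(1).
\]
The normalized sum on the right has mean at most $4Nn^{-2}\E e_0(r)^2$.
As $r$ is arbitrary, the left side is $o_\P(1)$. By Lenglart's inequality
\cite[I.3.30]{JS}, the partial sums of the $\rho_{k+1}$ are $o_\P(n^2)$.
So $\mu_{k+1}$ may be replaced by $Q(k)m_{k+1}$.

\emph{The term $g_{k+1}$.} By \eqref{fclt}, $n^{-1}Q^*(n^2\,\cdot)$ converges
to the Skorokhod reflection of $Z$. Because $\sigma>0$, the zero set of this
limit is Lebesgue null. Since $Q\ge Q^*$, the number of $k<N$ for which
$E_k(r)$ occurs is $o_\P(n^2)$. The $\bar g_k$ are uniformly integrable, so
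$\sum_{k<N}\bar g_{k+1}\1(E_k(r))=o_\P(n^2)$. Also $\E[a_1e_1(r)]\to0$ as
$r\to\infty$. By \eqref{gbound} and the ergodic theorem,
\[
\frac1{n^2}\sum_{k<\lfloor n^2t\rfloor}g_{k+1}=\frac{\sigma^2+\kappa}2\,t+o_\P(1).
\]

\emph{The last term.} Its coefficient is $\beta/(cn)$. By \eqref{block},
replacing $\int_{(k,k+1]}Q\,dA$ by $Q(k)a_{k+1}$ causes a total error of at
most $n^{-3}o_\P(n)A[0,N]=o_\P(1)$.

Together, these give
\[
U_n(t)=2\int_0^tY_n(s-)\,dZ_n(s)+(\sigma^2+\kappa)t+o_\P(1),\qquad
Y_n(s):=n^{-1}Q(\lfloor n^2s\rfloor).
\]
By Lemma \ref{collapse} and the uniform tightness of $Z_n$, we may replace
$Y_n$ by $\sqrt{U_n}$. Thus \eqref{approx} holds, and $F_n(t)$ converges in
probability, uniformly on compact intervals, to
$(\sigma^2+\kappa)t=\delta[Z](t)$. The martingale parts of the $Z_n$ are
bounded in $L^2$. So in any limit point $(Z,U)$, the process $Z(t)+\beta t$ is
a martingale for the joint filtration, and by L\'evy's characterization it is
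$\sigma$ times a Brownian motion for that filtration.
Lemmas \ref{conv} and \ref{collapse} now give the theorem. \qed

\medskip\noindent\emph{Remark.}
The formula for $\delta$ can fail if $\chi(u)$ is bounded but does not
converge. Let the $S_k$ be i.i.d.\ nonnegative integers with mean $1$ and
variance $v\in(0,\infty)$. Place mass $hS_k$ at $h(k+\xi)$, where $h>0$ is
irrational and $\xi$ is independent and uniform on $[0,1]$. All the other
hypotheses hold, and $1+\kappa/\sigma^2=2+1/v$.
Take $\beta=0$, and change units and origin so that $h=1$ and $\xi=0$.
Then $Q$ is integer-valued and constant between integers, and \eqref{area}
gives
\[
0\le V(k)-Q(k)=\sum_{j\le k}(Q(j)-S_j)(S_j-1)+\sum_{j\le k}S_j(S_j-1).
\]
Here $Q(j)-S_j$ depends only on earlier masses, and $\E S_j(S_j-1)=v$.
Use $V(k)-Q(k)$ in place of $W_k$, and this identity in place of \eqref{dW}.
The proof of Lemma \ref{collapse} is unchanged, and Lemma \ref{conv} gives a
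Bessel limit of dimension $2$.

\section{Proof of Theorem \ref{statthm}}
\label{proof2}
Write $\widehat Q=\widehat Q_c$. It is stationary because its construction
commutes with shifts. The inequality in \eqref{irst} is strict, so the
indicators for $Q^{(T)}$ increase to the indicator for $\widehat Q$.
By monotone convergence, $\widehat Q$ solves \eqref{irst}, possibly with
infinite values. Fubini's theorem and stationarity give Little's law:
\begin{align*}
\E\widehat Q(0)&=\sum_{k\in\mathbb Z}\E\int_{(k,k+1]}
\Leb\big([s,s+\widehat Q(s)/c)\cap[0,1)\big)\,dA(s)\\
&=\frac1c\,\E\int_{(0,1]}\widehat Q\,dA .
\end{align*}
Let $Q=Q^{(0)}$. Then, as $k\to\infty$,
\[
\E\int_{(k,k+1]}Q\,dA=\E\int_{(0,1]}Q^{(k)}\,dA\ \uparrow\ c\,\E\widehat Q(0).
\]
Take expectations in \eqref{dW}, average over $k$, and use $W_k\ge0$ to get
\begin{equation}
\label{mean}
(c-1)\E\widehat Q(0)\le\limsup_{k\to\infty}\E g_k\le\E\bar g_1<\infty .
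\end{equation}
Since $\widehat Q(t)\le\widehat Q(k)+A(k,t]$ for $t\ge k$, almost surely
$\widehat Q$ is finite everywhere.

Now write $c=1+1/n$ and let $n\to\infty$. By stationarity and the monotonicity
of $Q^{(k)}$, the probability $\P(E_k(r))$ is nonincreasing in $k$.
At $k=\lfloor n^2\rfloor$ it tends to zero, because $Q\ge Q^*$ and reflected
Brownian motion is almost surely positive at time $1$.
So \eqref{gbound}, \eqref{mean} and the uniform integrability of the
$\bar g_k$ give, on letting first $n$ and then $r$ tend to infinity,
\begin{equation}
\label{upper}
\limsup_{n\to\infty}\E\widehat Q(0)/n\le(\sigma^2+\kappa)/2 .
\end{equation}
In particular $\widehat Q(0)/n$ is tight. Let $\pi$ be a limit point of its
laws. By Fatou's lemma, the mean of $\pi$ is at most $(\sigma^2+\kappa)/2$.

The variable $\widehat Q(0)$ has the same law as $\widehat Q(n^2t)$, and
$\widehat Q(n^2t)\ge Q(n^2t)$. By Theorem \ref{mainthm} with $\beta=1$, the law
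$\pi$ stochastically dominates that of $R(t)$ for each $t$.
The diffusion $R$ has generator
\[
\frac{\sigma^2}2\frac{d^2}{dx^2}+\Big(\frac{\kappa}{2x}-1\Big)\frac d{dx}
\]
and spends no time at zero. It is recurrent, and its speed measure is finite,
with density proportional to $x^{\kappa/\sigma^2}e^{-2x/\sigma^2}$.
Such a diffusion converges in law to its normalized speed measure
\cite[Chapter 23]{KAL}. So $\pi$ dominates the gamma law of the theorem, whose
mean is exactly $(\sigma^2+\kappa)/2$. Hence $\pi$ is that law.
The means converge by \eqref{upper} and Fatou's lemma. \qed

\section{Proof of Theorem \ref{levythm}}
\label{proof3}
The limit $Z$ has no negative jumps, since the $Z_n$ have none. Fix $T$.
Choose a positive level which is not an atom of the L\'evy measure of $Z$, and
write
\[
Z_n(t)=N_n(t)+b_nt+J_n(t),
\]
where $J_n$ is the sum of the jumps above that level and $N_n$ is a martingale.
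The convergence criterion for infinitely divisible laws
\cite[Theorem 15.14]{KAL} shows that $\E N_n(1)^2$, $b_n$ and the jump rate of
$J_n$ are bounded, and that $J_n(T)$ is tight.
Hence $Z_n$ is uniformly tight, and this implies
$([Z_n],Z_n)\Rightarrow([Z],Z)$ \cite[VI.6.26]{JS}.
Moreover, for uniformly bounded predictable $G_n$,
\begin{equation}
\label{small}
\E\int_0^T|G_n(s)|\,ds\to0\quad\Longrightarrow\quad
\sup_{t\le T}\Big|\int_0^tG_n\,dZ_n\Big|=o_\P(1).
\end{equation}
For $N_n$ this is Doob's inequality, and for the drift it is clear.
The integral against $J_n$ is at most $J_n(T)$ times the sum of $|G_n|$ over
the jump times of $J_n$, and the mean of this sum tends to zero.

Put $w(s)=Q_n(s)+(p-1)A_n\{s\}$ and $\bar p=p\vee1$. This $w$ describes the
$p$-rule, and
\[
0\le w\le\bar p\,Q_n,\qquad |w(s)-Q_n(s)|\le\bar p\,A_n\{s\}.
\]
Let $U_n=2V$. Almost surely no arrival coincides with a departure, so
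$w(s)=Q_n(s-)+pA_n\{s\}$ at each atom. Thus \eqref{area} reads
\begin{equation}
\label{exact}
U_n(t)=2\int_0^tQ_n(s-)\,dZ_n(s)+2p\,[Z_n](t).
\end{equation}

We first show that $\sup_{t\le T}Q_n(t)$ is tight.
Let $\Gamma_n=2\sup_{t\le T}|Z_n(t)|$, and let $\zeta$ be the first time at
which $Q_n$ exceeds $\lambda\ge1$. On $\{\zeta\le T\}$, apply Proposition
\ref{triangle} at time $\zeta$, with $M=\bar pQ_n(\zeta)$,
$\epsilon=\bar p\,\Gamma_n$ and $L=\infty$:
\[
Q_n(\zeta)^2\le U_n(\zeta)+K\bar p^2Q_n(\zeta)^{3/2}\Gamma_n^{1/2}.
\]
So either $U_n(\zeta)\ge\lambda^2/2$ or $\Gamma_n\ge\lambda/(2K\bar p^2)^2$.
By \eqref{exact} and uniform tightness, the variables
$U_n(\zeta\wedge T)/\lambda$, over all $n$ and $\lambda\ge1$, form a tight
family. The $\Gamma_n$ are tight too. Hence $\sup_n\P(\zeta\le T)\to0$ as
$\lambda\to\infty$. Thus $M_n:=\bar p\sup_{t\le T}Q_n(t)$ is tight, and so is
$\sup_{t\le T}U_n(t)\le2M_n^2$.

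Next fix $t\in(0,T]$, and apply Proposition \ref{triangle} with $M=M_n$ and
$L=\sqrt{c_n}$. The window $J$ has length at most $c_n^{-1/2}$, and $Z$ is
almost surely continuous at $t$. We may therefore take $\epsilon=o_\P(1)$.
Since $L\to\infty$,
\begin{equation}
\label{point}
Q_n(t)-\sqrt{U_n(t)}=o_\P(1).
\end{equation}
Let $G_n(s)$ be $Q_n(s-)-\sqrt{U_n(s-)}$ truncated at $\pm\lambda$.
By \eqref{point} and bounded convergence, \eqref{small} applies to $G_n$.
For large $\lambda$, the truncation has no effect on $[0,T]$ with probability
close to $1$, uniformly in $n$. So \eqref{exact} takes the form \eqref{approx},
with $F_n=2p[Z_n]+o_\P(1)$ uniformly on $[0,T]$.

The increments of $Z_n$ are independent of the past of $(Z_n,U_n)$, and this
property passes to limit points. Lemma \ref{conv} gives
$(Z_n,\sqrt{U_n})\Rightarrow(Z,R)$ with $\delta=2p$. The process $R$ jumps only
when $Z$ does, so the limit has no fixed discontinuities.
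The theorem now follows from \eqref{point}. \qed

\end{document}
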